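# Variance Minimization Stabilizes Linear Q-Learning without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear function approximation is known to stay bounded when its exploration rate is small compared with $1-\gamma$. This condition allows no exploration in the average-reward setting, where stability has remained open. We settle the question by treating Differential Q-learning as minimization of the variance of the Bellman error. Let $\lambda$ be the spectral gap of the environment. We prove that $\varepsilon$-greedy learning is bounded, almost surely and in mean square, whenever $\varepsilon$ is a small multiple of $1-\gamma+\gamma\lambda$. The result covers arbitrary features and all $\gamma\in[0,1]$, with no projection, regularizer, target network or separation of time scales. Every finite unichain MDP therefore admits a positive exploration rate that is safe at all horizons. Counterexamples show that the threshold is optimal up to a constant factor, and that "unichain" cannot be replaced by "communicating".

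## 1 Introduction

Value-based reinforcement learning optimizes either discounted return or long-run average reward. Under function approximation, the first question for either criterion is whether the weights stay finite. They do for on-policy linear prediction (Tsitsiklis and Van Roy 1997, 1999), and may not for off-policy learning (Baird 1995; Tsitsiklis and Van Roy 1996). Q-learning is off-policy as soon as it explores.

For the discounted criterion, Melo, Meyn and Ribeiro (2008) proved convergence under a restrictive condition on the features and the behavior. Meyn (2024) proved boundedness for a smoothed greedy policy with exploration rate of order $(1-\gamma)^2$. Liu, Xie and Zhang (2025a,b) obtained rates of approach to the bounded set. Mehta and Meyn (2026) showed that several equilibria can coexist even with ideal features, so general theory concentrates on boundedness. Gordon (2001) had proved boundedness of episodic Sarsa.

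For long horizons, one subtracts a scalar baseline from the temporal-difference (TD) error. RVI Q-learning (Abounadi, Bertsekas and Borkar 2001), Differential Q-learning (Wan, Naik and Sutton 2021), relative Q-learning (Devraj and Meyn 2022) and reward centering (Naik et al. 2024) all do so, with tabular guarantees. Wan et al. proposed a linear version and left its theory open. Off-policy differential prediction can diverge (Zhang, Wan, Sutton and Whiteson 2021), even with a table (Antrobius and Zhang 2026). Zhang, Yao and Whiteson (2021) obtained control guarantees by adding a target network, projections and a ridge penalty. Sakha, Kamalapurkar and Meyn (2026) proved stability with features uniformly in $\gamma$, but only for on-policy prediction.

Can linear Q-learning, then, explore at a fixed rate and remain stable with no discount?

Our starting point is the variance minimization (VM) approach of Chen, Gong, Yang and Wang (2024). They minimize the variance of the Bellman error, which turns the key matrix of TD learning into a covariance. Their convergence theorems concern discounted prediction. We use the fact that a variance, unlike a second moment, obeys a Poincaré inequality. Mixing can therefore do the work of discounting.

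**This paper makes three contributions.** (1) We prove that linear Differential Q-learning and its discounted form are stable under ordinary $\varepsilon$-greedy exploration, with a threshold that does not vanish as $\gamma\to1$. (2) We show that the threshold has the right order. (3) We derive existence of fixed points, stability of differential Expected Sarsa at every exploration rate, and convergence of mildly off-policy prediction.

## 2 Background

### 2.1 Markov Decision Process

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, kernel $P$ and rewards $|r(s,a,s')|\le1$. The discount is $\gamma\in[0,1]$, where $\gamma=1$ is the average-reward case. Action values are linear:
$$Q_\theta(s,a)=\theta^\top\phi(s,a),\qquad \phi(s,a)\in\mathbb R^m,\quad |\phi(s,a)|\le1 .$$
The features may be linearly dependent and may represent constants.

The MDP is *communicating* if the uniform policy gives an irreducible chain. We assume this unless stated otherwise. It is *unichain* if every deterministic stationary policy has one recurrent class.

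### 2.2 The Spectral Gap

Fix $p\in(0,1/|\mathcal A|]$. Let $\mathcal D$ be the polytope of state-action distributions satisfying
$$d(s')=\sum_{s,a}d(s,a)P(s'|s,a),\qquad d(s,a)\ge p\,d(s),\tag{1}$$
where $d(s)=\sum_a d(s,a)$. These are the stationary distributions of policies that give each action probability at least $p$. Under $\mathbb E_d$ we draw $(s,a)\sim d$ and $s'\sim P(\cdot|s,a)$.

The *gap* $\lambda$ is the largest number in $[0,1]$ such that
$$\mathcal E_d(f):=\tfrac12\mathbb E_d\big(f(s')-f(s)\big)^2\ \ge\ \lambda\operatorname{Var}_d f(s)\tag{2}$$
for all $d\in\mathcal D$ and $f:\mathcal S\to\mathbb R$. Reversibility and aperiodicity are not required. Irreducibility and compactness give $\lambda>0$, and $d(s,a)\ge d_{\min}>0$ on $\mathcal D$. Put
$$\Lambda=1-\gamma+\gamma\lambda\in[\lambda,1].$$
Ollivier (2018) and Liu and Olshevsky (2021) used the form $\mathcal E_d$ to study on-policy TD.

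### 2.3 Exploration and Off-policy Instability

Take one state, zero rewards, and two actions with features $1$ and $1/2$. When $\theta>0$, an $\varepsilon$-greedy agent plays the second action with probability $q=\varepsilon/2$. The key matrix of Q-learning is the scalar
$$\mathbb E[\phi(\phi-\gamma)]=(1-q)(1-\gamma)-q(2\gamma-1)/4 .$$
Its VM counterpart is $\operatorname{Cov}(\phi,\phi-\gamma)=q(1-q)/4$. A negative value makes $\theta$ grow.

*Table 1: Key matrices in the one-state task with $\varepsilon=0.1$.*

| | $\gamma=0.9$ | $\gamma=0.99$ | $\gamma=1$ |
|---|---|---|---|
| Uncentered | $0.085$ | $-0.00275$ | $-0.0125$ |
| Variance minimization | $0.011875$ | $0.011875$ | $0.011875$ |

The uncentered update fails at long horizons even though this environment mixes instantly.

## 3 Variance Minimization Algorithms

For each state, let $\Pi_s$ be a nonempty compact set of action distributions. Define
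$$M_\theta(s)=\max_{\pi\in\Pi_s}\sum_a\pi(a)Q_\theta(s,a),\qquad \delta_\theta=r+\gamma M_\theta(s')-Q_\theta(s,a).$$
The objective of Chen et al., written for action values, is
$$\operatorname{Var}\big(\mathbb E[\delta_\theta|s,a]\big)=\min_\omega\mathbb E\big(\mathbb E[\delta_\theta|s,a]-\omega\big)^2 .$$
Sampled semi-gradient steps give
$$\theta_{t+1}=\theta_t+\alpha_t(\delta_t-\omega_t)\phi(s_t,a_t),\qquad \omega_{t+1}=\omega_t+\eta\alpha_t(\delta_t-\omega_t).\tag{3}$$
Here $\eta>0$ is fixed. The step sizes are deterministic, positive and nonincreasing, with
$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\alpha_{t+1}/\alpha_t\to1 .$$

The data form one trajectory, and $\mathcal F_t$ denotes its history up to $s_t$. The behavior may depend on the whole history, provided that each action has conditional probability at least $p$. Put $D_t=M_{\theta_t}(s_t)-Q_{\theta_t}(s_t,a_t)$. The behavior has *mismatch* $\kappa$ if, for all $t$,
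$$\mathbb E[D_t|\mathcal F_t]^2\le\kappa\,\mathbb E[D_t^2|\mathcal F_t].\tag{4}$$

### 3.1 Variance Minimization Q-Learning: VMQ

Let $\Pi_s$ contain all distributions, so that $M_\theta(s)=\max_aQ_\theta(s,a)$. At $\gamma=1$, recursion (3) is the linear Differential Q-learning of Wan et al. For $\gamma<1$ it is reward-centered Q-learning, which Chen et al. test under the name VMQ.

Under $\varepsilon$-greedy behavior with any tie-breaking, $p=\varepsilon/|\mathcal A|$, and $D_t\neq0$ with probability at most $\varepsilon$. Cauchy–Schwarz gives (4) with $\kappa=\varepsilon$.

### 3.2 Variance Minimization Expected Sarsa

Let $\Pi_s=\{\pi:\pi(a)\ge\varepsilon/|\mathcal A|\text{ for all }a\}$. Under $\varepsilon$-greedy behavior, $M_\theta(s)$ is the expected value of the chosen action. Thus $\kappa=0$.

### 3.3 Variance Minimization Off-policy Prediction

Let $\Pi_s=\{\pi(\cdot|s)\}$ and fix a behavior policy $\mu$. Since $D_t$ has mean zero under $\pi$, Cauchy–Schwarz gives (4) with
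$$\kappa=\max_s\sum_a\frac{(\pi(a|s)-\mu(a|s))^2}{\mu(a|s)} .$$

## 4 Theoretical Analysis

Set
$$k=\frac{16(1+24/\eta^2)}{\Lambda}.$$
For the analysis only, we track a moving average of the state values:
$$\nu_{t+1}=\nu_t+\eta\alpha_t\big(M_{\theta_t}(s_t)-\nu_t\big),\qquad\nu_0=0 .$$

**Theorem 1 (Stability of variance minimization).** *Suppose that (4) holds with $\kappa\le1/(8k)$. There are constants $B,c_0>0$, independent of $\gamma$ and of the step sizes, such that:*

*(a) $\limsup_t(|\theta_t|^2+\omega_t^2)\le B$ almost surely.*

*(b) $\mathbb E[|\theta_t|^2+\omega_t^2]\le B+O\big(\exp(-c_0\sum_{i<t}\alpha_i)\big)$.*

*(c) The visited action values satisfy*
$$\limsup_{T\to\infty}\frac{\sum_{t<T}\alpha_t\,\mathbb E\big(Q_{\theta_t}(s_t,a_t)-\nu_t\big)^2}{\sum_{t<T}\alpha_t}\le8k^2 .$$

*If the differences of the feature vectors span $\mathbb R^m$, then $B$ is also independent of the initial point.*

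For VMQ with $\eta\ge5$, the hypothesis holds whenever
$$\varepsilon\le\frac{1-\gamma+\gamma\lambda}{256}.$$
The bound in (c) is then $O(\Lambda^{-2})$, with no dependence on the features. True values can have variance of this order: take two states with rewards $\pm1$ and switching probability $\lambda/2$.

*Proof sketch.* If $\omega$ equaled the mean TD error, the drift of $|\theta|^2/2$ would be $\operatorname{Cov}(Q_\theta,\delta_\theta)$. By (2), this contains a restoring term of order $\Lambda\operatorname{Var}M_\theta$. By (4), exploration opposes it by a term of order $\kappa\operatorname{Var}M_\theta$.

However, $\omega$ lags behind that mean, and the greedy policy may jump at every step. We construct one Lipschitz center for $M_\theta$ that serves all policies simultaneously. It yields an energy function that accounts for the lag. The drift of this energy is negative for large weights under every distribution in $\mathcal D$. Any behavior has expected visit frequencies close to $\mathcal D$ over long windows, so the policy never needs to settle. Appendix A.1 contains the full proof. ∎

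**Theorem 2 (Stability of VMQ and Expected Sarsa).** *Fix any $\eta>0$.*

*(a) Every finite unichain MDP, communicating or not, has an $\varepsilon_0>0$ that depends only on $P$ and $\eta$ with the following property. For all $\varepsilon\in(0,\varepsilon_0]$, all $\gamma\in[0,1]$ and all features, $\varepsilon$-greedy VMQ is almost surely bounded.*

*(b) In every communicating MDP, the Expected Sarsa of Section 3.2 satisfies Theorem 1 for all $\varepsilon\in(0,1]$, all $\gamma\in[0,1]$ and all features.*

*Proof sketch.* Part (b) is the case $\kappa=0$. For (a), Appendix A.2 shows that $\lambda$ stays bounded away from zero as $p\to0$. ∎

**Theorem 3 (Convergence of off-policy prediction).** *In the setting of Section 3.3, suppose that $\kappa\le1/(8k)$, and let $d$ be the stationary distribution of $\mu$. Then $(\theta_t,\omega_t)$ converges almost surely to a solution of*
$$\operatorname{Cov}_d(\phi,\delta_\theta)=0,\qquad\omega=\mathbb E_d\delta_\theta .\tag{5}$$

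*Proof sketch.* The recursion is affine, and the same energy shows that its mean flow is exponentially stable on the relevant subspace. See Appendix A.3. ∎

### 4.1 On the Existence of Fixed Points

Equation (5) is the centered projected Bellman equation. For tabular VMQ it says that the Bellman error is constant, so the greedy policy is optimal. This is the policy invariance emphasized by Chen et al. With general features, solvability is an issue because $d$ depends on $\theta$. De Farias and Van Roy (2000) and Meyn (2024) addressed it in discounted problems.

**Theorem 4 (Existence of a fixed point).** *For VMQ with $\varepsilon\le1/(8k)$, there are a vector $\theta$ and an $\varepsilon$-greedy policy for $Q_\theta$ whose stationary distribution satisfies (5). The policy may randomize among tied actions. Every such solution has $\operatorname{Var}_dQ_\theta\le8k^2$.*

*Proof sketch.* The covariance field points inward on a large sphere, and Kakutani's theorem handles the ties. See Appendix A.4. ∎

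## 5 Counterexample Studies

We test the hypotheses on three tasks that can be analyzed exactly. No simulation is used.

### 5.1 Testing Tasks

Each task has zero rewards, two actions and one feature. The agent runs $\varepsilon$-greedy VMQ and breaks ties in favor of action 1.

**Arbitrary chain.** Both actions follow a given irreducible chain with gap $\lambda<1$. Choose $f$ with $\mathbb Ef=0$, $\mathbb Ef^2=1$ and $\mathcal E(f)=\lambda$. Choose its sign so that $f_+=\max(f,0)$ satisfies $\mathbb Ef_+^2\ge1/2$. Set $\phi(s,1)=f(s)$ and $\phi(s,2)=f(s)-f_+(s)/2$.

**Two rooms.** There are rooms $R_\pm$ and doors $G_\pm$. From $R_\pm$, action 1 stays and action 2 moves to $G_\pm$. From $G_\pm$, action 1 returns to $R_\pm$ and action 2 moves to $R_\mp$. Let $f=\pm1$ on $\{R_\pm,G_\pm\}$. Set $\phi(s,a)=f(s)$, except that $\phi(R_+,2)=1/2$. This MDP is communicating but not unichain.

**One state.** This is the task of Section 2.3.

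### 5.2 Results and Analysis

We say that the algorithm *diverges* if, from some initial point, $\theta_t\to\infty$ with probability at least $1/2$ whenever $\sum_t\alpha_t^2$ is small enough.

**Theorem 5 (Divergence).** *VMQ diverges:*

*(a) on every arbitrary-chain task, for all $\gamma\in[0,1]$ and $\eta>0$, if $\varepsilon>16\Lambda$;*

*(b) on the two-room task, for $\gamma=1$ and all $\eta>0$, if $0<\varepsilon<1/8$;*

*(c) on the one-state task, for $\gamma=1$ and all $\varepsilon>0$, if $0\le\eta\le\varepsilon/50$.*

The proof is in Appendix A.5.

For $\eta\ge5$, Theorem 1 and part (a) place the critical exploration rate between $\Lambda/256$ and $16\Lambda$ on every chain with $\Lambda<1/16$. Part (b) shows that Theorem 2(a) fails for general communicating MDPs, however little the agent explores.

Part (c) shows that some relation between $\varepsilon$ and $\eta$ is necessary. Its case $\eta=0$ is uncentered Q-learning. Since the rewards vanish, subtracting their running average would change nothing. The baseline in (3) succeeds because it tracks the TD error.

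## 6 Conclusion and Future Work

Under variance minimization, the exploration that linear Q-learning tolerates has order $1-\gamma+\gamma\lambda$. Differential Q-learning with arbitrary features is thus stable at a positive exploration rate in every finite unichain MDP. For control, we have proved boundedness and existence of fixed points. We do not claim convergence or near-optimality of the learned policy.

Three questions remain: (1) the exact constant in the threshold; (2) its dependence on small $\eta$, where our sufficient and necessary conditions scale as $\eta^2$ and $\eta$; and (3) whether multi-step returns permit more exploration.

## A Relevant Proofs

### A.1 Proof of Theorem 1

Constants $C$ may change from line to line. They depend on $P,\phi,p,\eta$, but not on $\gamma$, because $\lambda\le\Lambda\le1$.

**Lemma 1 (A center common to all policies).** *There is a map $c:\mathbb R^{\mathcal S}\to\mathbb R$ such that, for all $f,g$ and all $d\in\mathcal D$,*
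$$|c(f)|\le\|f\|_\infty,\qquad |c(f)-c(g)|\le\sqrt{6/\lambda}\,\|f-g\|_\infty,\qquad \lambda\,\mathbb E_d(f-c(f))^2\le2\mathcal E_d(f).$$

*Proof.* Put $m_d=\mathbb E_df$ and $\rho_d=\sqrt{\mathcal E_d(f)/\lambda}$. For $d,d'\in\mathcal D$ and $0<t<1$, apply (2) to the mixture $td+(1-t)d'$, which lies in $\mathcal D$. This gives
$$t(1-t)(m_d-m_{d'})^2\le t\rho_d^2+(1-t)\rho_{d'}^2 .$$
Dividing by $t(1-t)$ and taking the infimum over $t$ yields $|m_d-m_{d'}|\le\rho_d+\rho_{d'}$. Hence
$$c(f)=\max\Big\{\min_sf(s),\ \max_{d'\in\mathcal D}(m_{d'}-\rho_{d'})\Big\}$$
lies between $\min f$ and $\max f$, and $|c(f)-m_d|\le\rho_d$ for every $d$. Consequently
$$\mathbb E_d(f-c(f))^2=\operatorname{Var}_df+(m_d-c(f))^2\le2\rho_d^2 .$$
Finally, $\rho_d$ is a seminorm in $f$, bounded by $\sqrt{2/\lambda}\|f\|_\infty$. So $c$ has Lipschitz constant at most $1+\sqrt{2/\lambda}\le\sqrt{6/\lambda}$. ∎

**The energy.** For $z=(\theta,\omega,\nu)$, define
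$$w=\omega+(1-\gamma)\nu,\qquad u=\nu-c(M_\theta).$$
For a transition $(s,a,s')$, define
$$X=M_\theta(s)-\nu,\qquad X'=M_\theta(s')-\nu,\qquad D=M_\theta(s)-Q_\theta(s,a),$$
$$Y=\gamma X'-X,\qquad Z=X+u,\qquad W=X+kw .$$
Then $Z=M_\theta(s)-c(M_\theta)$, and the centered TD error is
$$e:=\delta_\theta-\omega=r+Y+D-w .$$
Put $\sigma=2/(k\Lambda)$. We will use $k\ge16$, $\sigma\le1/8$ and $24\sigma/\eta^2=1/8-\sigma$. The energy is
$$V(z)=\frac12|\theta|^2+\frac1\eta\Big[\frac{1-\gamma}2\nu^2-\nu w+\frac{k-1}2w^2+\sigma\gamma\lambda u^2\Big].$$

**Lemma 2.** *We have $|z|^2/C\le V(z)\le C|z|^2$. Along every trajectory,*
$$V(z_{t+1})\le V(z_t)+\alpha_tF+C\alpha_t^2(1+|z_t|^2),$$
*where $F$ is evaluated at $z_t$ and the current transition, and*
$$F=(X-D)e-Xw+(k-1)w\big(e+(1-\gamma)X\big)+\sigma\gamma\lambda(Z^2-X^2)+\frac{6\sigma}{\eta^2}e^2 .\tag{6}$$

*Proof.* The upper bound follows from $|c(M_\theta)|\le|\theta|$. For the lower bound, write
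$$\nu=\frac{1-\gamma}\Lambda\nu+\frac{\gamma\lambda}\Lambda\big(u+c(M_\theta)\big).$$
Young's inequality applied to each of the three terms gives
$$|\nu w|\le\frac{1-\gamma}4\nu^2+\frac{\sigma\gamma\lambda}2u^2+\frac\eta4|\theta|^2+\Big(\frac{1-\gamma}{\Lambda^2}+\frac{\gamma\lambda}{2\sigma\Lambda^2}+\frac1\eta\Big)w^2 .$$
The last bracket is at most $1/(2\sigma\Lambda)+1/\eta\le k/4+k/8$. Therefore
$$\eta V\ge\frac\eta4|\theta|^2+\frac{1-\gamma}4\nu^2+\frac{\sigma\gamma\lambda}2u^2+w^2 .$$
Since $|\nu|\le|u|+|\theta|$ and $\max(\gamma,1-\gamma)\ge1/2$, the lower bound follows.

In one step, $\theta$, $\nu$ and $w$ change by $\alpha_te\phi$, $\eta\alpha_tX$ and $\eta\alpha_t(e+(1-\gamma)X)$. Since $\theta^\top\phi=X-D+\nu$, the first-order change of all terms of $V$ except the last is $\alpha_t$ times the first three terms of (6).

By Lemma 1, $u$ changes by $\eta\alpha_tX$ plus a term of size at most $\sqrt{6/\lambda}\,\alpha_t|e|$. The first-order change of $u^2/\eta$, divided by $\alpha_t$, is thus at most
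$$2uX+2\sqrt{6/\lambda}\,\frac{|ue|}\eta\le2uX+u^2+\frac{6e^2}{\lambda\eta^2}=Z^2-X^2+\frac{6e^2}{\lambda\eta^2}.$$
This accounts for the rest of (6). The remainder is as stated, because $V$ is quadratic in $(\theta,\nu,w,u)$ and each increment is at most $C\alpha_t(1+|z_t|)$. ∎

**The drift.** Substituting $e=r+Y+D-w$, the first three terms of (6) equal
$$XY-DY-D^2+WD+\frac{X^2-W^2}k+w^2+(W-w-D)r+(k-1)\gamma w(X'-X).\tag{7}$$
The mismatch condition is needed only for the term $WD$. Since $W$ is $\mathcal F_t$-measurable and $k\kappa\le1/8$, condition (4) gives
$$\mathbb E[WD|\mathcal F_t]\le\frac{W^2}{2k}+\frac k2\mathbb E[D|\mathcal F_t]^2\le\frac{W^2}{2k}+\frac1{16}\mathbb E[D^2|\mathcal F_t].\tag{8}$$
Define
$$\bar F=F-WD+\frac{W^2}{2k}+\frac{D^2}{16},\qquad G=\frac{(Q_\theta(s,a)-\nu)^2}{4k}+\frac{W^2}{16k}.$$
By (8), $\mathbb E[F|\mathcal F_t]\le\mathbb E[\bar F|\mathcal F_t]$.

**Lemma 3.** *For every $z$ and every $d\in\mathcal D$,*
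$$\mathbb E_d\bar F\le-\mathbb E_dG+2k\,\mathbb E_dr^2 .$$

*Proof.* Under $d$, the variables $X$ and $X'$ have the same law, so the last term of (7) has mean zero. Moreover,
$$\Gamma:=-\mathbb E_d[XY]=(1-\gamma)\mathbb E_dX^2+\gamma\mathcal E_d(M_\theta)\ge0,$$
$$\mathbb E_dY^2=2\Gamma-(1-\gamma^2)\mathbb E_dX^2\le2\Gamma .$$
The second line is the polarization identity that Chen et al. use for their key matrix. We now make four estimates.

First, $-DY\le Y^2/3+3D^2/4$, so
$$\mathbb E_d[XY-DY-D^2]\le-\Gamma/3-\mathbb E_dD^2/4 .$$
Second, Lemma 1 gives $\lambda\mathbb E_dZ^2\le2\mathcal E_d(M_\theta)$. Since $\sigma\Lambda=2/k$,
$$\sigma\gamma\lambda\,\mathbb E_d[Z^2-X^2]\le2\sigma\Gamma-\frac2k\mathbb E_dX^2 .$$
Third, $e^2\le4(r^2+Y^2+D^2+w^2)$, so
$$\frac{6\sigma}{\eta^2}\mathbb E_de^2\le\Big(\frac14-2\sigma\Big)\Gamma+\frac18\mathbb E_d[r^2+D^2+w^2].$$
Fourth, Young's inequality gives
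$$(W-w-D)r\le\frac{W^2}{4k}+\frac38w^2+\frac{D^2}{32}+(k+9)r^2 .$$

Add these to the remaining terms of $\bar F$, and discard $-\Gamma/12$. The result is
$$\mathbb E_d\bar F\le\mathbb E_d\Big[-\frac{X^2}k-\frac{W^2}{4k}-\frac{D^2}{32}+\frac32w^2+2kr^2\Big].$$
Since $w=(W-X)/k$ and $k\ge16$, we have $\frac32w^2\le\frac3{16k}(W^2+X^2)$. Finally,
$$\frac{13X^2}{16k}+\frac{D^2}{32}\ge\frac{X^2+D^2}{2k}\ge\frac{(X-D)^2}{4k},$$
and $X-D=Q_\theta(s,a)-\nu$. ∎

**Directions that the variance does not see.** Let $U$ be the span of the differences of feature vectors. Subscripts $U$ and $\perp$ denote components in $U$ and $U^\perp$. The vector $\phi_\perp$ is the same for all state-action pairs. Hence (3) conserves
$$b=\theta_\perp-\phi_\perp\omega/\eta .$$
If $U=\mathbb R^m$, then $b=0$.

**Lemma 4.** $|z|^2\le C\big(\max_{s,a}G+|b|^2\big)$.

*Proof.* Let $\rho=\|Q_\theta-\nu\|_\infty+\max_s|W|$, so that $\rho^2\le C\max G$. The quantity $\max Q_\theta-\min Q_\theta$ depends only on $\theta_U$ and is a norm on $U$. Thus $|\theta_U|\le C\rho$. Also $|X|\le\|Q_\theta-\nu\|_\infty$, so $|w|\le\rho$.

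Now $\nu=\phi_\perp^\top\theta_\perp+O(\rho)$. Substituting $\theta_\perp=b+\phi_\perp(w-(1-\gamma)\nu)/\eta$ gives
$$\big(1+(1-\gamma)|\phi_\perp|^2/\eta\big)\nu=O(\rho+|b|).$$
This bounds $\nu$, then $\omega=w-(1-\gamma)\nu$, and then $\theta_\perp$. ∎

**From stationary distributions to the trajectory.** Fix a window length $N$, and put
$$\bar d(s,a)=\frac1N\sum_{i=t}^{t+N-1}\Pr(s_i=s,\ a_i=a\mid\mathcal F_t).$$
This distribution satisfies the inequalities in (1) exactly. By telescoping, it satisfies each equality to within $1/N$. By compactness, its distance from $\mathcal D$ tends to zero as $N\to\infty$, uniformly over times, histories and behaviors.

For large $t$, we have $|z_i-z_t|\le CN\alpha_t(1+|z_t|)$ throughout the window. Both $\bar F$ and $G$ are quadratic in quantities that are Lipschitz in $z$. Replacing $z_i$ by $z_t$ therefore changes them by at most $CN\alpha_t(1+|z_t|^2)$. Also $\alpha_{t+N}/\alpha_t\to1$. Summing Lemma 2 over the window, and using (8) and Lemma 3, we obtain
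$$\mathbb E[V(z_{t+N})|\mathcal F_t]\le V(z_t)+N\alpha_t\Big[-\mathbb E_{\bar d}G(z_t)+2k+\zeta_{N,t}(1+|z_t|^2)\Big].\tag{9}$$
Here $\zeta_{N,t}$ is deterministic, and $\lim_{N\to\infty}\limsup_{t\to\infty}\zeta_{N,t}=0$.

For large $N$, every entry of $\bar d$ is at least $d_{\min}/2$. Lemma 4 then gives $\mathbb E_{\bar d}G\ge|z_t|^2/C-|b|^2$. Fix $N$ large enough, and then $t_0$, to absorb the term $\zeta_{N,t}|z_t|^2$. By Lemma 2, there are $c_1>0$ and $B_1=C(1+|b|^2)$ such that
$$\mathbb E[V(z_{t+N})|\mathcal F_t]\le V(z_t)-c_1\alpha_t\big(V(z_t)-B_1\big),\qquad t\ge t_0 .\tag{10}$$

*Part (b).* Iterate (10) along $t_j=t_0+jN$. Monotonicity gives $\sum_{l<j}\alpha_{t_l}\ge N^{-1}\sum_{t_0\le i<t_j}\alpha_i$. Lemma 2 and the bound on movement within a window then prove (b).

*Part (a).* We use the squared excess over a level, as in the extensions of Robbins–Siegmund by Liu, Xie and Zhang (2025b). Put $L_j=(V(z_{t_j})-B_1)_+^2$. The function $x\mapsto(x-B_1)_+^2$ has a 2-Lipschitz derivative, and
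$$|V(z_{t_{j+1}})-V(z_{t_j})|\le C\alpha_{t_j}\big(1+V(z_{t_j})\big).$$
Thus (10) implies
$$\mathbb E[L_{j+1}|\mathcal F_{t_j}]\le(1+C\alpha_{t_j}^2)L_j-2c_1\alpha_{t_j}L_j+C\alpha_{t_j}^2(1+B_1)^2 .$$
Since $\sum_j\alpha_{t_j}^2<\infty$, the theorem of Robbins and Siegmund (1971) says that, almost surely, $L_j$ converges and $\sum_j\alpha_{t_j}L_j<\infty$. As $\sum_j\alpha_{t_j}=\infty$, the limit is zero. Movement within windows then vanishes, and (a) follows.

*Part (c).* Take expectations in (9) and sum over consecutive windows. Part (b) bounds $\mathbb E|z_t|^2$ uniformly in $t$. Undoing the freezing of $z$ in $G$ adds an error of the same form as the last term of (9). Divide by $\sum_{t<T}\alpha_t$, let $T\to\infty$, and then let $N\to\infty$. The weighted average of $\mathbb EG$ has upper limit at most $2k$, which gives (c). ∎

### A.2 Proof of Theorem 2

Only (a) remains. The recurrent class of the uniform policy is closed under all actions and is communicating. An $\varepsilon$-greedy agent enters it almost surely. Conditioning on the history at entry, we may assume that the MDP is communicating.

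Every randomized stationary policy $\mu$ has one recurrent class. Indeed, two disjoint closed sets would also be closed under a deterministic policy in its support. Hence $I-P_\mu+\mathbf1\mathbf1^\top$ is invertible. For $K\subseteq\mathcal S$, the vector $h=(I-P_\mu+\mathbf1\mathbf1^\top)^{-1}\mathbf1_K$ solves
$$h-P_\mu h=\mathbf1_K-d(K),$$
where $d$ is stationary for $\mu$. The set of all stationary policies is compact. So $\max h-\min h\le H$ for a constant $H\ge1$ that depends only on $P$.

Stationary flows into and out of $K$ are equal. Therefore
$$d(K)d(K^c)=\mathbb E_d\big[\mathbf1_K(s)(h(s)-h(s'))\big]=\mathbb E_d\big[(\mathbf1_K(s')-\mathbf1_K(s))h(s')\big]\le H\Pr\nolimits_d(s\in K,\ s'\notin K).$$
Cheeger's inequality (Sinclair and Jerrum 1989), applied to the symmetrized chain, states that $\mathcal E_d(f)\ge\frac12\Phi^2\operatorname{Var}_df$, where
$$\Phi=\min_{0<d(K)\le1/2}\frac{\Pr_d(s\in K,\ s'\notin K)}{d(K)} .$$
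Here $\Phi\ge1/(2H)$, so $\Lambda\ge\lambda\ge1/(8H^2)$ for every $p$. Theorem 1 applies with
$$\varepsilon_0=\frac1{1024\,H^2(1+24/\eta^2)} .\qquad∎$$

### A.3 Proof of Theorem 3

We use the standard Poisson-equation device for removing Markov noise.

**Lemma 5.** *Let $x_{t+1}=x_t+\alpha_t(J_tx_t+g_t)$, where $J_t$ and $g_t$ are functions of an irreducible finite Markov chain, with stationary means $J$ and $0$. The tails*
$$T_t=\sum_{i\ge t}\alpha_i(J_i-J),\qquad\tau_t=\sum_{i\ge t}\alpha_ig_i$$
*exist and tend to zero almost surely, and $\mathbb E\sup_t\|T_t\|^2\le C\sum_t\alpha_t^2$. The vector $y_t=(I+T_t)x_t+\tau_t$ satisfies*
$$y_{t+1}=y_t+\alpha_t\big[Jx_t+T_{t+1}(J_tx_t+g_t)\big].\tag{11}$$

*Proof.* Call the chain $\xi_i$ and its kernel $\mathsf P$. Any mean-zero function has the form $h-\mathsf Ph$. At time $i$ it equals
$$[h(\xi_{i+1})-\mathsf Ph(\xi_i)]+[h(\xi_i)-h(\xi_{i+1})].$$
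The weighted sum of the first brackets is a martingale with second moment at most $C\sum_t\alpha_t^2$. By summation by parts, the weighted sum of the second brackets has tails at most $2\alpha_t\|h\|_\infty$. Martingale convergence and Doob's inequality give the claims about the tails. Equation (11) follows by substitution. ∎

With fixed policies, (3) is affine in $x=(\theta,\omega)$, and its increments lie in the subspace $\mathcal N=\{b=0\}$. Let $J$ be the mean of its linear part.

Consider $\dot x=Jx$ on $\mathcal N$, together with $\dot\nu=\eta\mathbb E_dX$. This is the mean flow with zero rewards. The calculation in Lemma 2 gives $\dot V\le\mathbb E_dF$ almost everywhere. By (8) and Lemmas 2–4,
$$\dot V\le-\mathbb E_dG\le-V/C .$$
So all eigenvalues of $J$ on $\mathcal N$ have negative real part. The mean update therefore has a unique zero $x^*$ in $x_0+\mathcal N$, and this zero solves (5).

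Apply Lemma 5 to $x_t-x^*$, with the chain of transitions $(s_t,a_t,s_{t+1})$. Almost surely, $y_t\in\mathcal N$ and
$$y_{t+1}=y_t+\alpha_t\big[Jy_t+o(1)(1+|y_t|)\big].$$
Choose a norm on $\mathcal N$ in which $\|I+\alpha J\|\le1-c\alpha$ for some $c>0$ and all small $\alpha$. Since $\sum_t\alpha_t=\infty$, we get $y_t\to0$, and hence $x_t\to x^*$. ∎

### A.4 Proof of Theorem 4

Let $\mathcal D(\theta)$ consist of those $d\in\mathcal D$ with $d(s,a)=p\,d(s)$ for every non-greedy action $a$. These are the stationary distributions of the $\varepsilon$-greedy policies for $Q_\theta$. The correspondence has nonempty convex values and a closed graph.

For $d\in\mathcal D(\theta)$, choose $\omega=\mathbb E_d\delta_\theta$ and $\nu=\mathbb E_dM_\theta$. Then $\mathbb E_de=\mathbb E_dX=0$ and $\mathbb E_dZ^2\ge\mathbb E_dX^2$. Equations (6) and (8), with Lemma 3, give
$$\theta^\top\operatorname{Cov}_d(\phi,\delta_\theta)=\mathbb E_d[(X-D)e]\le\mathbb E_dF\le2k-\frac{\operatorname{Var}_dQ_\theta}{4k}.\tag{12}$$
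This proves the variance bound. It also shows that the left side is negative on the boundary of a large ball $\mathcal B\subset U$ centered at zero.

Note that $\operatorname{Cov}_d(\phi,\delta_\theta)\in U$. On $\mathcal B\times\mathcal D$, Kakutani's theorem gives a fixed point of
$$(\theta,d)\mapsto\big\{\operatorname{Proj}_{\mathcal B}\big(\theta+\operatorname{Cov}_d(\phi,\delta_\theta)\big)\big\}\times\mathcal D(\theta).$$
At this point, either the covariance vanishes, or $\theta$ is on the boundary and the covariance is a positive multiple of $\theta$. Inequality (12) excludes the second case. ∎

### A.5 Proof of Theorem 5

While $\theta>0$, the agent plays action 2 with probability $q=\varepsilon/2$ in every state. Write $f(s)=\phi(s,1)$ and $\psi=\gamma f(s')-\phi(s,a)$, so that $\delta=\theta\psi$. The vector $x=(\theta,\omega)$ then obeys
$$x_{t+1}=(I+\alpha_tJ_t)x_t,\qquad J_t=\begin{pmatrix}\phi\psi&-\phi\\ \eta\psi&-\eta\end{pmatrix}.\tag{13}$$
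The stationary mean $J$ has determinant $-\eta\operatorname{Cov}(\phi,\psi)$.

**A divergence criterion.** Suppose that $J$ has real eigenvalues with $\ell_1>\max(\ell_2,0)$. The vector $(0,1)$ could only have eigenvalue $-\eta$, so we may normalize the leading eigenvector to have first entry 1. Take it as $x_0$, and run (13) forever under the fixed policy above.

Use superscripts for coordinates in the eigenbasis. Choose $\vartheta\in(0,1)$ so small that all nonzero points of the cone $|y^2|\le2\vartheta y^1$ have $\theta>0$.

Apply Lemma 5 with $g_t=0$. For any $\zeta>0$, the event $\sup_t\|T_t\|\le\zeta$ has probability at least $1/2$ once $\sum_t\alpha_t^2$ is small. We may also assume $1+\alpha_0\ell_2\ge0$. On this event, for small $\zeta$, equation (11) reads
$$y_{t+1}=\big(I+\alpha_t(J+E_t)\big)y_t,\qquad\|E_t\|\le C\zeta .$$
If $|y_t^2|\le\vartheta y_t^1$, then
$$y^1_{t+1}\ge\big(1+\alpha_t(\ell_1-C\zeta)\big)y_t^1,\qquad |y^2_{t+1}|\le\big(\vartheta+\alpha_t(\vartheta\ell_2+C\zeta)\big)y_t^1 .$$
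For small $\zeta$, this narrower cone contains $y_0$ and is invariant, and $y_t^1\to\infty$. Moreover, $x_t=(I+T_t)^{-1}y_t$ stays in the wider cone. Thus $\theta_t>0$ throughout, so (13) coincides with the actual algorithm on this event, and $\theta_t\to\infty$.

In particular, $\operatorname{Cov}(\phi,\psi)>0$ implies divergence for every $\eta>0$, since then $\det J<0$. If $\mathbb Ef=0$ and $D=f(s)-\phi(s,a)$, expansion gives
$$\operatorname{Cov}(\phi,\psi)\ge-(1-\gamma)\mathbb Ef^2-\gamma\mathcal E(f)+\mathbb E\big[D\,(2f(s)-\gamma f(s'))\big]-\mathbb ED^2 .\tag{14}$$

*(a)* The action is independent of $(s,s')$. Stationarity and Cauchy–Schwarz give $\mathbb E[f_+(s)f(s')]\le\mathbb E[f_+(s)f_+(s')]\le\mathbb Ef_+^2$. The right side of (14) is therefore at least
$$-\Lambda+q\Big(\frac{2-\gamma}2-\frac14\Big)\mathbb Ef_+^2\ge-\Lambda+\frac\varepsilon{16}>0 .$$

*(b)* Each room has stationary mass $m_0=1/(2+2q)$, and each door has mass $qm_0$. Hence $\mathbb Ef=0$ and $\mathcal E(f)=4q^2m_0$. The right side of (14) equals $qm_0(1/4-4q)$, which is positive for $0<\varepsilon<1/8$.

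*(c)* Here $\operatorname{tr}J=q/4-\eta$ and $\det J=\eta q(1-q)/4$. If $\eta\le q/25$, then $\operatorname{tr}J\ge0.21q$ and
$$4\det J\le0.04q^2<(\operatorname{tr}J)^2 .$$
The eigenvalues are real and distinct, and the larger one is positive. The criterion applies. ∎
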